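# Unique Implementation under Belief Disagreement: Reasoning Depth and Deposits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller wants the outcome of a Bayesian auction without relying on buyers to select the right equilibrium. We ask how many rounds of iterated strict dominance this requires, over all finite mechanisms. The setting has one object, finitely many private values, known but possibly mistaken beliefs, statewise participation, and a subsidy cap. Three rounds implement every incentive compatible auction to within any $\varepsilon>0$, using a deposit of order $1/\varepsilon$ that surviving play never forfeits. Two rounds can fail with any deposit. The revenue cost of unique implementation can therefore be made arbitrarily small. When a buyer's beliefs do not depend on her value, the deposit can be bounded independently of $\varepsilon$. With $m$ buyers, $2\log^*(m/\varepsilon)+4$ rounds then suffice, against order $1/\varepsilon$ for the Abreu–Matsushima construction. A second mechanism needs a number of rounds that is independent of $\varepsilon$, and linear in the number of values when $m$ and the least positive interim winning probability are fixed. A lower bound for all mechanisms with bounded transfers shows that both orders are optimal in the worst case for two buyers with integer values.

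## 1. Introduction

An auction that performs well at its truthful equilibrium may perform badly at another. The risk is acute when buyers misperceive competition. The optimal rule then concentrates discounts on a few report profiles, and buyers can gain by coordinating on them. What must the seller give up to remove this risk?

Take an example of Lu and Zhang (2026). Each of two buyers has value \$10 with probability 0.2 and \$1 otherwise, and overestimates the chance that her rival shares her value. The best auction without subsidies earns \$3.76 at its truthful equilibrium and nothing at a second, strict equilibrium. Lu and Zhang's reporting certificates exclude the second equilibrium, but here they limit revenue to the correct-belief optimum of \$3.60.

Now ask each buyer for a value report and a separate claim in the auction, and let her withdraw instead of claiming. A buyer who stays forfeits a deposit if her rival's two statements conflict. With six actions per buyer, three rounds of reasoning determine play, and revenue is arbitrarily close to \$3.76.

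A second example shows where such constructions meet a limit. Buyer 1 receives the object for free when two integer values have equal parity, and buyer 2 receives it otherwise. If odd and even values are equally likely, this rule is incentive compatible. Yet with bounded transfers, no fixed number of rounds implements it approximately for all value ranges, priors, and accuracies.

The examples raise two design questions. What is the least revenue cost of unique implementation across all mechanisms? How much reasoning does it require when buyers' liability is limited?

Our first contribution answers the first question, which Lu and Zhang leave open. For arbitrary full-support beliefs, three rounds approximately implement every incentive compatible auction, while preserving statewise participation and the subsidy cap. Two rounds do not suffice in general. In Lu and Zhang's model, the supremum of guaranteed revenue is the correct-belief optimum after one round and the full nominal optimum after three.

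Our second contribution determines the worst-case order of reasoning depth under bounded deposits. It assumes value-independent beliefs, which include the classical independent private values model. One mechanism has depth independent of accuracy. Another has depth independent of beliefs, and its error falls like the reciprocal of a tower of exponentials. For two buyers, a lower bound matches both.

**Outline.** Section 2 reviews earlier work and Section 3 sets out the model. Section 4 gives the three-round result. Section 5 treats bounded deposits, and Section 6 concludes. The appendix contains all proofs.

## 2. Related Literature

Table 1 places the results. The closest antecedent is Lu and Zhang (2026), whose environment and payment restrictions we adopt. They price two classes of sufficient certificates for direct mechanisms and note that these prices need not be the least cost of unique implementation. Two of their ideas guide our lower bounds. A capped seller can deliver rent only through allocation, and a guarantee can be tested against a well-chosen admissible law of rival behavior.

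Abreu and Matsushima (1992a, b) introduced virtual implementation by iterated strict dominance. We borrow their opening step, in which a rarely used menu elicits preferences; see also Bergemann and Morris (2009) and Escudé and Sinander (2020). That uniqueness is almost free with *unlimited* depth is essentially their insight. For a weakly incentive compatible target, their construction uses at least order $1/\varepsilon$ rounds. Glazer and Rosenthal (1992) questioned whether players would follow such chains. We ask how short the chain can be.

Short chains are known under other assumptions. Matsushima (2007) obtains three rounds for generic correlated priors, with redesigned payments and interim participation. Matsushima (2008) obtains two in large economies. Under complete information, two rounds suffice with weak dominance in suitable economic environments (Jackson et al. 1994, Sjöström 1994) or with a taste for honesty (Kartik et al. 2014). Our three-round result allows independence and two buyers, and it approximates the target's payments in every state.

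Bounded reasoning is also studied by Saran (2016) under complete information, by de Clippel et al. (2019) with level-$k$ anchors, and by Börgers and Li (2019) with unknown beliefs. Chen et al. (2015) prove a revenue hierarchy in the level of rationality for possibilistic beliefs. We know of no earlier bound that links depth, accuracy, and transfer size across all finite mechanisms with known beliefs.

**Table 1. Depth needed for accuracy $\varepsilon$**

| Source | Beliefs | Transfers | Rounds |
|---|---|---|---|
| Abreu–Matsushima | Known | Small fines | Order $1/\varepsilon$ |
| Matsushima (2007) | Generic correlated prior | Payments redesigned | 3 |
| Theorem 1 | Any with full support | Deposit of order $1/\varepsilon$ | 3 |
| Theorem 2 | Value-independent | Bounded deposit | Independent of $\varepsilon$ |
| Theorem 3 | Value-independent | Bounded deposit | $2\log^*(m/\varepsilon)+4$ |

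**Notation.** Logarithms have base two. Put $\operatorname{tow}_0(y)=y$ and $\operatorname{tow}_{K+1}(y)=2^{\operatorname{tow}_K(y)}$. The iterated logarithm $\log^*y$ is the least $K$ with $\operatorname{tow}_K(1)\ge y$. Boldface denotes profiles.

## 3. Environment and Implementation Standard

One object is offered to $m\ge2$ risk-neutral buyers with private values in $\mathcal T=\{T_1>\dots>T_n>0\}$, where $n\ge2$. Buyer $i$ with value $v$ holds a full-support law $\phi_{i,v}$ over her rivals' values. These laws are commonly known and need not come from a common prior. Beliefs are *value-independent* if $\phi_{i,v}=\phi_i$ for every $v$. This covers independent priors and Lu and Zhang's common subjective laws.

Fix a subsidy cap $\varsigma\in[0,\infty)$. Write $B=T_1+\varsigma$, and let $\Delta$ be the smallest gap between values.

**Targets.** A *target* is a direct mechanism with winning probabilities $p_i\ge0$, $\sum_ip_i\le1$, and expected payments $x_i$, such that for all $i,v,h$ and all value profiles $\mathbf t$,

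$$\mathbb E_{\phi_{i,v}}[vp_i(v,\cdot)-x_i(v,\cdot)]\ \ge\ \mathbb E_{\phi_{i,v}}[vp_i(h,\cdot)-x_i(h,\cdot)],\tag{IC}$$

$$x_i(\mathbf t)\le t_ip_i(\mathbf t),\tag{IR}$$

$$x_i(\mathbf t)\ge-\varsigma p_i(\mathbf t).\tag{SC}$$

Thus $|vp_i-x_i|\le Bp_i$ for every $v\in\mathcal T$.

**Mechanisms and deposits.** A mechanism has finite action sets, feasible winning probabilities $\tilde p_i$, and expected payments $\tilde x_i$. It has *deposit $D$* if, at every action profile,

$$-\varsigma\tilde p_i\le\tilde x_i\le T_1\tilde p_i+D.$$

The cap therefore holds off the equilibrium path as well, and $D$ bounds all charges beyond an admissible price.

**Rounds of reasoning.** Let $S_i^0(v)$ be buyer $i$'s action set. A *conjecture of order $r$* for $(i,v)$ is a joint law of rivals' values and actions. Its value marginal is $\phi_{i,v}$, and each rival $j$ with value $s$ acts in $S_j^r(s)$. Let $S_i^{r+1}(v)$ be the set of best responses to such conjectures.

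These sets decrease in $r$. They are the survivors of iterated deletion of interim strictly dominated actions (Pearce 1984, Dekel et al. 2007). Every subjective equilibrium, meaning an equilibrium under the laws $\phi_{i,v}$, is supported on them.

**Definition 1.** A mechanism *$\varepsilon$-implements* a target in $k$ rounds if

$$|\tilde p_i(\mathbf a)-p_i(\mathbf t)|\le\varepsilon,\qquad|\tilde x_i(\mathbf a)-x_i(\mathbf t)|\le\varepsilon B$$

for all $i$, all $\mathbf t$, and all $\mathbf a\in\prod_jS_j^k(t_j)$. It does so *uniquely* if, in addition, every $S_j^k(t_j)$ is a singleton and the resulting outcome satisfies (IR) and (SC).

Throughout, $0<\varepsilon<1$. Our constructions meet the stronger standard, and our impossibility results rule out the weaker one.

## 4. Implementation in Three Rounds

### 4.1. A Withdrawal Option

**Theorem 1 (Three rounds).** *Every target is uniquely $\varepsilon$-implemented in three rounds by a mechanism with $n(n+1)$ actions per buyer and deposit $12mnB^2/(\Delta\varepsilon)$.*

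The first round makes value reports truthful. The second removes false claims. A buyer who considers a false rival claim very unlikely prefers to claim truthfully, and any other buyer would rather withdraw than lie. The third round removes withdrawal, since there is no longer anything to fear.

The *parity target* has two buyers, values $\{1,\dots,n\}$, and zero payments. Buyer 1 wins if the two values have equal parity, and buyer 2 wins otherwise. It satisfies (IC) under any independent prior that gives each parity probability $1/2$.

**Proposition 1 (Two rounds can fail).** *Let $n=2$, with independent uniform values and correct beliefs. If $\varepsilon<1/(2B)$, no mechanism with any deposit $\varepsilon$-implements the parity target in two rounds.*

### 4.2. The Revenue Cost of Unique Implementation

Specialize to Lu and Zhang's model, with objectively i.i.d. values and symmetric subjective laws. Let $\mathcal R^{*,\varsigma}$ be the largest objective revenue of a target, and let $\mathcal R^{\rm rat}$ be the optimum under correct beliefs.

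Consider mechanisms with a finite deposit in which every profile surviving $k$ rounds gives every buyer nonnegative utility. Evaluate each at its worst surviving strategy profile, and let $\mathcal R_k$ be the supremum of these revenues.

**Corollary 1 (Revenue and depth).** *$\mathcal R_1=\mathcal R^{\rm rat}$, and $\mathcal R_k=\mathcal R^{*,\varsigma}$ for every $k\ge3$. The latter value is approached by mechanisms with a unique subjective equilibrium.*

Rationality alone thus earns no premium from mistaken beliefs, while three rounds earn all of it. In Lu and Zhang's calibration, the certificate classes cost \$1.02 and \$1.04 per auction. Larger action sets and a deposit recover arbitrarily close to all of both amounts.

## 5. Bounded Deposits and Reasoning Depth

The deposit in Theorem 1 diverges as $\varepsilon\to0$. This section assumes value-independent beliefs and keeps the deposit fixed. Write $P_i(h)=\mathbb E_{\phi_i}p_i(h,\cdot)$ and $X_i(h)=\mathbb E_{\phi_i}x_i(h,\cdot)$. By (IC), $P_i$ is nondecreasing. Let $P_*$ be the least positive value of any $P_i$, or $1$ if there is none.

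### 5.1. Depth Independent of Accuracy

**Theorem 2 (A fixed number of rounds).** *Under value-independent beliefs, every target admits an integer*

$$k=O\bigl(m^2n\log m+m\log(1/P_*)\bigr)$$

*such that, for every $\varepsilon$, it is uniquely $\varepsilon$-implemented in $k$ rounds with deposit $5B$. The implied constant is absolute.*

Buyers choose among contracts with the same interim terms. These run from the target itself to a contract that ignores rivals' claims. Consecutive contracts can be honored together if buyers surrender some allocation. Lower values can surrender more without harming incentives, so the construction frees capacity at the lowest profile and spreads it upward.

### 5.2. Depth Independent of Beliefs

**Theorem 3 (Tower-fast convergence).** *Assume value-independent beliefs. Let $b\ge1$ and $K\ge0$ be integers with $\operatorname{tow}_K(b)\ge m/\varepsilon$. Every target is uniquely $\varepsilon$-implemented in $2K+4$ rounds with deposit $4^{b+2}nB^2/\Delta$. In particular, deposit $64nB^2/\Delta$ and*

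$$2\log^*(m/\varepsilon)+4$$

*rounds suffice.*

Neither bound depends on the beliefs or the target. With $b=1$, fourteen rounds reach $\varepsilon=m2^{-65536}$.

A buyer who fears a false rival claim is induced to convert part of her contract into a revocable one. Revocation replaces that part with a strictly incentive compatible contract. Her incentive to claim truthfully therefore grows with her doubt. A fine of order $\theta$ per doubling controls a converted share of size $\theta$. A bounded deposit thus controls exponentially many scales at each stage.

### 5.3. When Bounded Transfers Require Deep Reasoning

**Theorem 4 (Lower bound).** *Let $k\ge1$, $n\ge8k+4$, and $F\ge0$ be integers. There is a full-support i.i.d. prior on $\{1,\dots,n\}$, giving each parity probability $1/2$, with the following property. Under correct beliefs, no finite mechanism with $|\tilde x_i|\le F$ can $\varepsilon$-implement the parity target in $k$ rounds when*

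$$\varepsilon\le1/\operatorname{tow}_{2k}\bigl((n+F)^{31}\bigr).$$

The theorem allows subsidies to losers and imposes no participation constraint. Its proof works backward from round $k$. If each buyer can secure her target allocation against the survivors of one round, she can do so against those of the previous round, with a larger error. At round zero this is impossible.

**Corollary 2 (Optimal orders).** *Consider two buyers with values $\{1,\dots,n\}$, value-independent beliefs, and $\varsigma=0$.*

*(i) Fix $\varepsilon$. With deposit $64n^3$, the least number of rounds that suffices for all $n$, beliefs, and targets lies between $(\frac12-o(1))\log^*(1/\varepsilon)$ and $2\log^*(2/\varepsilon)+4$, as $\varepsilon\to0$.*

*(ii) Fix $n$. With deposit $5n$, the least number of rounds that suffices for all $\varepsilon$, beliefs, and targets with $P_*\ge1/2$ is $\Theta(n)$.*

## 6. Conclusion

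Across all finite mechanisms, unique implementation has an arbitrarily small revenue cost. What it requires is liability or reasoning. Large deposits reduce the reasoning to three rounds. With bounded deposits, two buyers, and value-independent beliefs, the worst-case depth is of iterated-logarithmic order.

These results have limits. Implementation is approximate, beliefs are known, and a truthful buyer may forfeit her deposit when a rival takes an eliminated action. The lower bounds concern implementing a given outcome, not attaining optimal revenue. We do not determine $\mathcal R_2$, or the optimal depth under bounded deposits when beliefs depend on values.

## Appendix. Technical Proofs of Main Results

A *contract* is a pair of winning probability and expected payment. Throughout, put

$$\gamma=\frac{\Delta}{2n}\le\frac B4,\qquad e=\frac{\varepsilon\gamma}{m},\qquad z(T_j)=\frac{n+1-j}{n}.$$

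Other symbols are local to the proof that introduces them.

**Lemma A1 (Strict menus).** *For nondecreasing $Q:\mathcal T\to[0,1]$, let*

$$X^Q(T_j)=T_nQ(T_n)+\sum_{l=j}^{n-1}\frac{T_l+T_{l+1}}2\,[Q(T_l)-Q(T_{l+1})].$$

*Then $0\le X^Q(v)\le vQ(v)$. Value $v$ prefers $(Q(v),X^Q(v))$ to $(Q(h),X^Q(h))$ by at least $\frac\Delta2|Q(v)-Q(h)|$.*

*Proof.* Each increment of $Q$ is priced at a midpoint. That price is at least $\Delta/2$ below $v$ for the increments she buys, and at least $\Delta/2$ above $v$ for the others. ∎

A *core* is a mechanism in which each action includes a *value report* $w\in\mathcal T$ and a *claim* $h$, and a buyer's own contract does not depend on her own $w$. Its *completion* is the following lottery.

- With probability $1-\varepsilon$, run the core and charge $e$ to each buyer with $h\ne w$.
- With probability $\varepsilon/m$ for each buyer, give that buyer alone the contract $(z(w),X^z(w))$.

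**Lemma A2 (The first round).** *In a completion, every best response of value $v$ has $w=v$, and its other components maximize the core payoff minus $e\mathbf 1\{h\ne v\}$. Suppose $k$ rounds leave one action per value, with $h=v$, and the core outcome at these actions is the target. Then the completion uniquely $\varepsilon$-implements the target in $k$ rounds.*

*Proof.* By Lemma A1, correcting $w$ gains at least $\varepsilon\gamma/m=e$. It adds at most $(1-\varepsilon)e$ in fees. This proves the first statement. For the second, the surviving outcome mixes the target with an outcome that satisfies (IR) and (SC), and the latter has weight $\varepsilon$. ∎

Below we analyze core payoffs net of the fee $e$, from round two onward. All value reports are then truthful.

### Proof of Theorem 1

*Step 1 (the core).* A claim is $h\in\mathcal T\cup\{\varnothing\}$, where $\varnothing$ means withdrawal. Put $\hat h_j=h_j$ if $h_j\ne\varnothing$, and $\hat h_j=w_j$ otherwise. A buyer who withdraws receives $(0,0)$. Any other buyer $i$ receives $(p_i,x_i)(\hat{\mathbf h})$, and she also pays $5B^2/e$ if some rival has $\hat h_j\ne w_j$.

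This is a feasible core. Including the fee, it has deposit $6B^2/e=12mnB^2/(\Delta\varepsilon)$.

*Step 2 (round two).* Let $\pi$ be the conjectured probability that some rival has $\hat h_j\ne w_j$. For any claim in $\mathcal T$, expected utility from the target contract differs from its value against truthful rivals by at most $2B\pi$. By (IC), a false claim can match the truthful one only if $e\le4B\pi$. The expected fine is then at least $5B/4$, so withdrawal is strictly better than the false claim. No false claim survives.

*Step 3 (round three).* Now $\pi=0$. A truthful claim yields nonnegative utility by (IR), and withdrawal yields $-e$. Apply Lemma A2. ∎

### Proof of Proposition 1

Suppose such a mechanism exists, and fix $b_1\in S_2^2(1)$. Let $\beta$ be any mixture on $S_2^1(2)$. Let $a_1,a_2$ be best responses of buyer 1's two values to the strategy that plays $b_1$ at value 1 and $\beta$ at value 2. Then $a_t\in S_1^2(t)$. Against a fixed conjecture, a higher value's best response wins at least as often. Hence

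$$\tilde p_1(a_2,b_1)+\tilde p_1(a_2,\beta)\ge\tilde p_1(a_1,b_1)\ge1-\varepsilon.$$

Since $\tilde p_1(a_2,b_1)\le\varepsilon$, we get $\tilde p_1(a_2,\beta)\ge1-2\varepsilon$. By the minimax theorem, some mixture $\alpha$ on $S_1^2(2)$ wins with probability at least $1-2\varepsilon$ against every action in $S_2^1(2)$.

Let buyer 2 have value 2 and conjecture that buyer 1 always plays $\alpha$. Her best response lies in $S_2^1(2)$, so it wins with probability at most $2\varepsilon$. By the cap, it earns at most $2\varepsilon B$. But $b_1$ earns at least $2(1-\varepsilon)-\varepsilon B$ against $\alpha$. Therefore $2\le\varepsilon(2+3B)\le4\varepsilon B$, a contradiction. ∎

### Proof of Corollary 1

We use two results of Lu and Zhang (2026).

- By their Lemma 1, every statewise-participating subjective equilibrium that respects the cap earns at most $\mathcal R^{*,\varsigma}$, and some target attains this value.
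- By their Lemma OA-1 and the proof of their Corollary 2, a dominant-strategy direct mechanism with (IR) and nonnegative payments attains $\mathcal R^{\rm rat}$.

Every finite mechanism has a subjective equilibrium, and it survives all rounds. Thus $\mathcal R_k\le\mathcal R^{*,\varsigma}$. Theorem 1 gives equality for $k\ge3$, with a unique equilibrium.

An order-zero conjecture can give rivals' actions any law. Hence a Bayesian equilibrium under the objective prior survives one round. The first cited result, applied with correct beliefs, gives $\mathcal R_1\le\mathcal R^{\rm rat}$. Conversely, mix the dominant-strategy optimum with the menus $(z,X^z)$, applied to the same reports with small probability. Truth becomes strictly dominant, and revenue approaches $\mathcal R^{\rm rat}$. ∎

### Proof of Theorem 2

*Step 1 (generations).* Put $H=mn$. For a profile $\mathbf t$, define

$$\rho(\mathbf t)=1+\sum_i|\{v\in\mathcal T:v<t_i\}|\le H,\qquad a(\mathbf t)=P_*(4m)^{-\rho(\mathbf t)-1},\qquad a_*=P_*(4m)^{-H-1}.$$

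If $\max_ip_i(\mathbf t)\ge1/(2m)$, designate one maximizer as the *owner* of $\mathbf t$. By full support, an owner has $P_i(t_i)>0$.

For $g\le H$, let the *floor* $f_i^g(\mathbf t)$ equal $a(\mathbf t)$ if $\rho(\mathbf t)\le g$, buyer $i$ is not the owner, and $P_i(t_i)>0$. Let it be zero otherwise. For $0\le g\le H$, define entitlements and surrenders by

$$Y_i^g(\mathbf t)=\Bigl(1-\frac{\mathbb E_{\phi_i}f_i^g(t_i,\cdot)}{P_i(t_i)}\Bigr)p_i(\mathbf t)+f_i^g(\mathbf t),\qquad
d_i^g(\mathbf t)=\begin{cases}2m\,a(\mathbf t)\mathbf 1\{\rho(\mathbf t)\le g\}&\text{if $i$ is the owner},\\ f_i^{g-1}(\mathbf t)&\text{otherwise}.\end{cases}$$

Here and below, $0/0=0$.

Next, put $\tau_{-1}=\tau_0=0$ and

$$\tau_j=\min\Bigl\{1,\ \tau_{j-1}+\frac{\max\{\tau_{j-1},a_*\}}{2m}\Bigr\}.$$

The first $J$ with $\tau_J=1$ satisfies $J\le2+2m\log(2m/a_*)$. Put $G=H+J$ and

$$Y_i^{H+j}=(1-\tau_j)Y_i^H+\tau_jP_i\quad(j\le J),\qquad d_i^{H+j}=(1-\tau_{j-1})d_i^H+\tau_{j-1}P_i\quad(j\le J+1).$$

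Then $Y^0=p$, $d^0=0$, and $Y^G=d^{G+1}=P$. Each $Y_i^g(h,\cdot)$ has mean $P_i(h)$. It lies in $[0,1]$, because a non-owner has $p_i\le1/2$.

*Step 2 (two properties).* First, $R_i^g=P_i-d_i^g$ lies in $[0,1]$ and is nondecreasing in $t_i$. It suffices to check $g\le H$, since later $R^g$ are multiples of $R^H$. Values with $P_i=0$ are the lowest and have $R_i^g=0$. For other values, $d_i^g\le P_*$. Let $\mathbf t^+$ raise such a value by one step. If $d_i^g(\mathbf t^+)>0$, then $\rho(\mathbf t)\le g-1$. Hence

$$d_i^g(\mathbf t)\ge a(\mathbf t)=4m\,a(\mathbf t^+)\ge d_i^g(\mathbf t^+).$$

Second, $Y_i^{g'}\ge d_i^g$ whenever $g'\ge g-1$. Let $g,g'\le H$. An owner has $Y_i^{g'}\ge1/(4m)\ge2ma$, and a non-owner has $Y_i^{g'}\ge f_i^{g-1}$. If $g\le H<g'$, both $Y_i^H$ and $P_i$ are at least $d_i^g$. The remaining case follows from the identity

$$Y_i^{H+j'}-d_i^{H+j}=(1-\tau_{j'})(Y_i^H-d_i^H)+(\tau_{j'}-\tau_{j-1})(P_i-d_i^H).\tag{A1}$$

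*Step 3 (the core).* An action is $(w,h,g)$, with $h\in\mathcal T$ and *generation* $g\in\{0,\dots,G\}$. A buyer's *status* is $g$ if $h=w$, and $G+1$ otherwise. Let $c_i$ be the largest status among $i$'s rivals. Buyer $i$ is *covered* if $g_i\ge c_i-1$.

An uncovered buyer receives $(0,4B)$. A covered buyer receives the sum of a base and a tilt.

- If $c_i=0$, the *base* is $(P_i,X_i)(h_i)$. Otherwise it is $(R(h_i),X^R(h_i)+B)$, where $R=R_i^{c_i}(\cdot,\mathbf h_{-i})$.
- If $g_i=0$, the *tilt* is $(p_i,x_i)(\mathbf h)-(P_i,X_i)(h_i)$. Otherwise it is $[Y_i^{g_i}(\mathbf h)-P_i(h_i)]\cdot(1,X_i(h_i)/P_i(h_i))$.

Every buyer also pays $eg_i/(2G)$.

A covered buyer wins with probability $Y_i^{g_i}(\mathbf h)-d_i^{c_i}(\mathbf h)\in[0,1]$. If $c_i=0$, her price per unit of probability lies in $[-\varsigma,T_1]$. Otherwise her payment before fees lies in $[0,3B]$. The deposit is therefore $5B$, including all fees.

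*Step 4 (feasibility).* Let $\bar g$ be the largest status. If $\bar g=G+1$, all rivals of a buyer with that status win with probability zero.

Suppose $\bar g\le H$. If no buyer has a positive floor at $\mathbf h$, each wins with probability at most $p_i(\mathbf h)$. If there is no owner, the total is at most $\frac12+ma$. Otherwise some non-owner has a floor, so the owner has $c_i\ge\rho(\mathbf h)$. Whether covered or not, the owner then wins with probability at most $p_i-2ma$, and the total is at most $1-a$. The same calculations give

$$\sum_i(Y_i^H-d_i^H)\le1-a_*.$$

Finally, suppose $\bar g=H+j$ with $1\le j\le J$. We may assume that at least two buyers are covered. Each covered buyer then has $g_i,c_i\in\{\bar g-1,\bar g\}$. By (A1), the total is at most

$$(1-\tau_{j-1})(1-a_*)+m(\tau_j-\tau_{j-2})\le\bigl(1-\max\{\tau_{j-1},a_*\}\bigr)+\max\{\tau_{j-1},a_*\}=1.$$

*Step 5 (elimination).* Fix a conjecture of order one for value $v$. Let $u(h)$ be expected utility from the base. Every base menu is incentive compatible, so $u(h)\le u(v)$.

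Evaluate the tilt at rivals' true values, where its expectation is zero. This changes nothing for a covered buyer: either all rival claims are true, or $g=G$ and the tilt vanishes. Base and tilt together always yield at least $-4B$, which is the utility of an uncovered buyer. Hence the payoff of $(h,g)$ is at most

$$u(h)-e\mathbf 1\{h\ne v\}-\frac{eg}{2G},$$

with equality if she is always covered.

The choice $(v,G)$ is always covered, so round two removes all false claims. If all surviving statuses are at most $g$, where $1\le g\le G$, then generation $g-1$ is always covered and strictly beats every higher generation. After $G+2$ rounds only $(v,v,0)$ remains, and it yields the target. Apply Lemma A2. The bounds on $H$ and $J$ give the stated order. ∎

### Proof of Theorem 3

*Step 1 (actions).* Put $b_1=b$, $b_{j+1}=2^{b_j}$, and $\theta_j=4^{-b_j}$. Then $\sum_j\theta_j\le1/3$ and $\theta_{K+1}\le\varepsilon/(2m)$. Put

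$$\delta=\frac{e}{2K+3},\qquad D_0=2B+\frac{4B^2}{\gamma\theta_1}.$$

Besides $w,h\in\mathcal T$, a buyer chooses a *guard* $f\in\{0,\dots,K+1\}$, a share $\tau_0\in\{0,1\}$, and shares

$$\tau_j\in\{0,\ \theta_{j+1},\ 2\theta_{j+1},\ 4\theta_{j+1},\dots,\theta_j\},\qquad1\le j\le K.$$

Let $N_j(\tau_j)$ count the elements of this ladder above $\tau_j$. Then $N_j\le2(b_{j+1}-b_j)+1\le2^{b_j+1}$.

For a given buyer, let $E_{-1}$ be the event that some rival has $h\ne w$. For $0\le j\le K$, let $E_j$ be the event that $E_{-1}$ occurs or some rival has guard at most $j$. These events increase in $j$. She is *exposed* if some rival has $\tau_j>0$ for some $j$ below her own guard.

*Step 2 (the core).* Drop the buyer's index. Put $Q=zP$ and

$$\bar\tau=\sum_{j\ge1}\tau_j,\qquad\lambda=\sum_{j\ge1}\tau_j\mathbf 1_{E_j},\qquad y=1-z(h),\qquad r=1-y\bar\tau.$$

Consider the contracts $c=(p,x)(\mathbf h)$, $C=(P,X)(h)$, and $C'=(Q,X^Q)(h)$. An exposed buyer receives $(0,2B)$. Any other buyer receives

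$$\begin{cases}(1-\lambda)C+\lambda C'+r(c-C)&\text{if }\tau_0=0,\\[2pt] [(1-\lambda)C+\lambda C']\,(1-\mathbf 1_{E_0})&\text{if }\tau_0=1.\end{cases}\tag{A2}$$

Every buyer also pays

$$B\lambda+D_0(1-\tau_0)\mathbf 1_{E_{-1}}+5B\sum_{j=1}^K\theta_jN_j(\tau_j)\mathbf 1_{E_{j-1}}+2\delta\,|\{j\ge0:\tau_j>0\}|+\delta\,\frac{K+1-f}{K+1}.$$

None of this depends on her own $w$.

The first line of (A2) equals

$$rc+y(\bar\tau-\lambda)C+\lambda\bigl(C'-z(h)C\bigr).$$

The last term is a pure payment of absolute value at most $B\lambda$. Winning probabilities thus lie in $[0,1]$, and the charge $B\lambda$ restores the cap. The ladder fines total at most $10B\sum_j2^{-b_j}\le10B$, and all fees total at most $2e\le B$. The deposit is therefore at most

$$16B+4^{b+1}B^2/\gamma\le4^{b+2}nB^2/\Delta.$$

For feasibility, suppose some buyer has $\tau_j>0$ and her event $E_j$ fails. All her rivals then have guards above $j$, so they are exposed and never win. If there is no such buyer, each buyer wins with probability at most $p_i(\mathbf h)$.

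*Step 3 (payoffs).* Fix a conjecture of order one for value $v$, and let $\pi_j=\Pr(E_j)$. Let $\Gamma(h,\boldsymbol\tau)$ be her payoff computed as if she were never exposed and paid no guard fee. Contract (A2) always yields at least $-2B$, so her actual payoff is at most $\Gamma$. Guard $0$ yields exactly $\Gamma-\delta$. Hence **every best response maximizes $\Gamma$ to within $\delta$.**

Write $U(h)=vP(h)-X(h)$ and $W(h)=vQ(h)-X^Q(h)$. Both are bounded by $B$ in absolute value, and $U(v),W(v)\in[0,BP(v)]$. Since $P$ is nondecreasing, $|Q(v)-Q(h)|\ge P(v)/n$ for $h\ne v$. By (IC) and Lemma A1,

$$U(v)\ge U(h),\qquad W(v)\ge W(h)+\gamma P(v)\qquad(h\ne v).\tag{A3}$$

Put $s=\mathbb E\lambda=\sum_{j\ge1}\tau_j\pi_j$ and $s'=s-\pi_0\bar\tau$. Expected utility from (A2) is

$$\begin{cases}(1-s)U(h)+sW(h)+r\zeta(h)&\text{if }\tau_0=0,\\[2pt] (1-\pi_0-s')U(h)+s'W(h)&\text{if }\tau_0=1.\end{cases}$$

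Here $\zeta(h)$ is the expected utility of $c-C$, so $|\zeta(h)|\le2B\pi_{-1}$. All weights on $U$ and $W$ are nonnegative. At $h=v$, the first line without $r\zeta$ exceeds the second by

$$\pi_0[(1-\bar\tau)U(v)+\bar\tau W(v)]\in[0,BP(v)\pi_0].\tag{A4}$$

*Step 4 (round two).* Suppose a best response has $h\ne v$. If $\tau_0=1$, correcting the claim raises $\Gamma$ by at least $e>\delta$. So $\tau_0=0$. We consider three deviations.

First, correct the claim. By (A3),

$$e+\gamma P(v)s-4B\pi_{-1}\le\delta.\tag{A5}$$

Second, correct the claim and set $\tau_0=1$. By (A4),

$$e+(D_0-2B)\pi_{-1}-BP(v)\pi_0-2\delta\le\delta.$$

Since $e\ge3\delta$, this gives

$$4B\pi_{-1}\le\gamma P(v)\theta_1\pi_0.\tag{A6}$$

Third, raise some $\tau_j<\theta_j$ by one rung. The increase $d$ is at most $\tau_j+\theta_{j+1}$. It saves $5B\theta_j\pi_{j-1}$ in fines and costs at most $3Bd\pi_j+2Bd\pi_{-1}+2\delta$. Therefore

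$$\theta_j\pi_{j-1}\le\tau_j\pi_j+\theta_{j+1}\pi_j+\delta/B.$$

This also holds when $\tau_j=\theta_j$, because $\pi_{j-1}\le\pi_j$. Summing over $j$ gives

$$\theta_1\pi_0\le s+\theta_{K+1}+K\delta/B.\tag{A7}$$

Together, (A5)–(A7) imply

$$e\le\delta+\gamma\theta_{K+1}+K\delta\le e/2+(K+1)\delta<e.$$

This contradiction shows that round two removes every false claim.

*Step 5 (unwinding).* Proceed by induction on $j=0,\dots,K$. Suppose all survivors have $h=w$, guards at least $j$, and $\tau_l=0$ for $l<j$. Then $\pi_{j-1}=0$.

Resetting a positive $\tau_j$ to zero raises $\Gamma$ by at least $2\delta$. For $j=0$ this follows from (A4). For $j\ge1$, the gain is $2\delta+\tau_j\pi_j[U(v)-W(v)+B]$. One round therefore removes $\tau_j>0$. In the next round, guard $j+1$ is never exposed and is strictly cheaper than every lower guard. This restores the hypothesis at $j+1$.

After $2K+4$ rounds, all shares are zero and all guards equal $K+1$. The core outcome is then the target, and Lemma A2 applies. For the last statement, take $b=1$ and $K=\log^*(m/\varepsilon)$. ∎

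### Proof of Theorem 4

Put $L=n+F$, which bounds all payoffs in absolute value. Let $q$ be a prior that gives each parity mass $1/2$.

Fix a buyer and drop her index. In the target, value $t$ wins against one parity class $C(t)$ of rival values. Consecutive values win against opposite classes.

A rival mixed strategy has *order $r$* if it is supported on the sets $S^r$. In this proof, a conjecture of order $r$ is any positive multiple of such a strategy, so conjectures can be added. Extend payoffs and the winning probability $p(a,\mu)$ linearly in $\mu$. Let $V_t(\mu)$ be the best payoff of value $t$, and let $\operatorname{reg}_t(a,\mu)$ be the shortfall of action $a$ from it.

We use three elementary facts.

**(F1)** If $a^\circ$ has regret at most $\eta$ against $\mu$ at both $t-1$ and $t+1$, then for every $a$,
$$|p(a,\mu)-p(a^\circ,\mu)|\le\operatorname{reg}_t(a,\mu)+\eta.$$

**(F2)** For all actions $a,a'$ and values $t,t'$,
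$$\operatorname{reg}_t(a',\mu)\le\operatorname{reg}_t(a,\mu)+\operatorname{reg}_{t'}(a',\mu)+n|p(a,\mu)-p(a',\mu)|.$$

**(F3)** If one action has regret at most $\omega$ at $t$ against both $\mu$ and $\nu$, then for every $a$,
$$\operatorname{reg}_t(a,\mu)+\operatorname{reg}_t(a,\nu)\le\operatorname{reg}_t(a,\mu+\nu)+2\omega.$$

The first two hold because the payoff difference of two actions is affine in the value, with slope equal to the difference in winning probabilities. The third holds because $V_t(\mu)+V_t(\nu)\le V_t(\mu+\nu)+2\omega$.

Let $I$ be an interval of values. Its *interior* omits its two endpoints, and $I^-$ omits two values at each end. We need two definitions.

- A rival strategy $\sigma$ is *$(r,I,\eta)$-secure* if $\sum_{s\notin C(t)}q_s\tilde p(a,\sigma_s)\le\eta$ for all $t\in I$ and $a\in S^r(t)$. In particular, such actions have $p(a,\sigma)\le\frac12+\eta$.
- A conjecture $\mu$ *$(I,\eta)$-pins* a set $\Sigma$ of rival strategies if two conditions hold. First, some single action has regret at most $\eta$ against $\mu$ at every value in $I$. Second, $|p(a,\sigma)-\frac12|\le\operatorname{reg}_t(a,\mu)+\eta$ for all actions $a$, interior values $t$, and $\sigma\in\Sigma$.

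**Lemma A3 (Responses to a perturbation).** *Let $\mu,\sigma,\beta$ have order $r$, and let $I^-\neq\emptyset$. Suppose $\sigma$ is $(r+1,I,\eta)$-secure, $\mu$ $(I,\eta)$-pins a set $\Sigma\ni\sigma$, and the strategy $\beta$ agrees with $\sigma$ on one parity class. Let $d\ge1$ be an integer with $2^d\eta\le\kappa:=4nL/d$.*

*(i) Each $t\in I^-$ has an action $a_t\in S^{r+1}(t)$ with $p(a_t,\beta)\ge\frac12-7\kappa$.*

*(ii) If $\beta$ is also $(r+1,I^-,\rho)$-secure for some $\rho\ge7\kappa$, then some conjecture of order $r$ $(I^-,13n\rho)$-pins $\Sigma\cup\{\beta\}$.*

*Proof.* We first choose a scale. The function $g_t(N)=V_t(N\mu+\beta)-V_t(N\mu)$ lies in $[-L,L]$. It is nonincreasing in $N$ because $V_t$ is sublinear. Hence some $N\in\{2,4,\dots,2^d\}$ satisfies

$$\sum_t[g_t(N/2)-g_t(N)]\le2nL/d.$$

Let $a_t$ be a best response of value $t$ to $N\mu+\beta$, so that $a_t\in S^{r+1}(t)$. Playing $a_t$ against $\frac N2\mu+\beta$ shows that $g_t(N/2)\ge g_t(N)+\frac12\operatorname{reg}_t(a_t,N\mu)$. Therefore

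$$\operatorname{reg}_t(a_t,N\mu)\le\kappa.\tag{A8}$$

The single action in the definition of pinning has regret at most $N\eta\le\kappa$ against $N\mu$. By (F1), for $t$ and $h$ interior to $I$,

$$|p(a_t,N\mu)-p(a_h,N\mu)|\le4\kappa.\tag{A9}$$

(i) Of the two lowest interior values, let $h$ be one with $\beta=\sigma$ on $C(h)$. Pinning and (A8) give $p(a_h,\sigma)\ge\frac12-\kappa-\eta$. By security, at most $\eta$ of this comes from outside $C(h)$. So $p(a_h,\beta)\ge\frac12-3\kappa$. Every $t\in I^-$ satisfies $t\ge h$, and hence $p(a_t,N\mu+\beta)\ge p(a_h,N\mu+\beta)$. Now apply (A9).

(ii) By (i) and security, $|p(a_t,\beta)-\frac12|\le\rho$ for $t\in I^-$. Fix $t_0\in I^-$ and put $\omega=3n\rho$. By (F2), (A8), and (A9), the action $a_{t_0}$ has regret at most $\omega$ at every value in $I^-$, against both $N\mu$ and $N\mu+\beta$.

Let $\mu'=2N\mu+\beta$. Against $\mu'$, the regret of $a_{t_0}$ on $I^-$ is at most $2\omega$. For $t\in I^-$ and every $a$, (F3) gives

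$$\operatorname{reg}_t(a,N\mu)+\operatorname{reg}_t(a,N\mu+\beta)\le\operatorname{reg}_t(a,\mu')+2\omega.$$

Thus $\mu'$ pins $\Sigma$ on $I^-$ with error $\eta+2\omega$. For $t$ interior to $I^-$, apply (F1) to both $N\mu$ and $N\mu+\beta$ and subtract. This yields

$$|p(a,\beta)-\tfrac12|\le\operatorname{reg}_t(a,\mu')+4\omega+\rho.$$

All these errors are at most $13n\rho$. ∎

We now prove the theorem.

*Step 1 (the prior).* For $0\le\ell\le2k$, let $I_\ell=\{2\ell+1,\dots,n-2\ell\}$. Put $y_{2k}=L^{10}$ and $\eta_\ell=1/y_\ell$, where for $\ell<2k$,

$$d_\ell=y_{\ell+1}^3,\qquad y_\ell=4^{d_\ell},\qquad\kappa_\ell=\frac{4nL}{d_\ell},\qquad\rho_\ell=\frac{\eta_{\ell+1}}{39n}.$$

Since $L\ge n\ge12$, we have $y_{\ell+1}\ge128\cdot39^2n^4L$. Hence

$$2^{d_\ell}\eta_\ell\le\kappa_\ell\le\frac{\rho_\ell^2}{32n}.\tag{A10}$$

Also $7y_\ell^3\le2^{7y_{\ell+1}^3}$, so $3ny_0\le7y_0^3\le\operatorname{tow}_{2k}(L^{31})$. Therefore $3n\varepsilon\le\eta_0$.

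Give mass $\rho_\ell/(2n)$ to each of the four values in $I_\ell\setminus I_{\ell+1}$. Spread the remaining mass over $I_{2k}$, evenly within each parity, so that each parity has total mass $1/2$. The mass outside $I_{\ell+1}$ is then at most $\rho_\ell/2$. Each value inside it has mass at least $\rho_\ell/(2n)$.

Suppose a mechanism implements the target as in the statement. We prove the following for $r=k,k-1,\dots,0$, with $\ell=2(k-r)$.

> **Claim($r$).** For each buyer, there are a rival strategy $\sigma$ and a conjecture $\mu$, both of order $r$, such that $\sigma$ is $(r,I_\ell,\eta_\ell)$-secure and $\mu$ $(I_\ell,\eta_\ell)$-pins $\{\sigma\}$.

*Step 2 (the last round).* Take $\mu=\sigma$ to be the rival's strategy in a Bayesian equilibrium. It has order $k$, and it is $(k,I_0,\varepsilon)$-secure by Definition 1. Every best response to it survives $k$ rounds, so it wins with probability within $\varepsilon$ of $\frac12$. By (F2), any one of these best responses has regret at most $2n\varepsilon$ at all values. By (F1), $\sigma$ pins itself with error $3n\varepsilon$. This proves Claim($k$).

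*Step 3 (security one round earlier).* Assume Claim($r+1$), with index $\ell$. Put $\theta=\rho_\ell/(2n)$. Fix a buyer and a value $t\in I_{\ell+1}$. Let $Z$ be the set of pairs $(s,b)$ in which $s\in C(t)\cap I_{\ell+1}$ and $b$ is a rival action in $S^r(s)$.

For a distribution $\lambda$ on $Z$, with marginal $\lambda(s)$, define a rival strategy $\beta$ by

$$q_s\beta_s=(q_s-\theta\lambda(s))\sigma_s+\theta\lambda(s,\cdot).$$

It has order $r$ and equals $\sigma$ outside $C(t)$. Lemma A3(i) gives $a\in S^{r+1}(t)$ with $p(a,\beta)\ge\frac12-7\kappa_\ell$. At most $\eta_\ell\le\kappa_\ell$ of this comes from outside $C(t)$, and $C(t)$ has mass $\frac12$. Hence, using (A10),

$$\mathbb E_\lambda[1-\tilde p(a,b)]\le8\kappa_\ell/\theta\le\rho_\ell/2.$$

By the minimax theorem, some mixture $\sigma_t'$ on $S^{r+1}(t)$ wins with probability at least $1-\rho_\ell/2$ against every pair in $Z$. For $t\notin I_{\ell+1}$, let $\sigma'_t$ be any action in $S^{r+1}(t)$.

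Now view $\sigma'$ from the rival's side. Take a rival value $s\in I_{\ell+1}$ and $b\in S^r(s)$. By feasibility, $b$ wins with probability at most $\rho_\ell/2$ against each $\sigma_t'$ with $t\in I_{\ell+1}$ and $s\in C(t)$. Values outside $I_{\ell+1}$ have mass at most $\rho_\ell/2$. So $\sigma'$ is $(r,I_{\ell+1},\rho_\ell)$-secure. Carry out this construction for both buyers.

*Step 4 (pinning one round earlier).* Fix a buyer, and let $\sigma$ and $\sigma'$ be her rival's old and new strategies. Let $\beta^1$ follow $\sigma'$ at odd values and $\sigma$ at even values. Let $\beta^2$ do the reverse. Both are $(r+1,I_{\ell+1},\rho_\ell)$-secure, because each security inequality involves only one parity class.

Apply Lemma A3(ii) to $\beta^1$ with $(I_\ell,\eta_\ell,d_\ell,\rho_\ell)$. The resulting conjecture $(I_{\ell+1},\eta_{\ell+1})$-pins $\{\sigma,\beta^1\}$. Apply the lemma again, to $\beta^2$, with $(I_{\ell+1},\eta_{\ell+1},d_{\ell+1},\rho_{\ell+1})$. This gives a conjecture $\mu''$ of order $r$ that $(I_{\ell+2},\eta_{\ell+2}/3)$-pins $\{\sigma,\beta^1,\beta^2\}$.

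For every action $a$,

$$p(a,\sigma')=p(a,\beta^1)+p(a,\beta^2)-p(a,\sigma).$$

Hence $3\mu''$ $(I_{\ell+2},\eta_{\ell+2})$-pins $\{\sigma'\}$. Together with Step 3, this proves Claim($r$).

*Step 5 (contradiction).* In Claim($0$), take $t$ interior to $I_{2k}$ and a best response $a$ of value $t$ to $\mu$. Pinning gives $p(a,\sigma)\ge\frac12-\eta_{2k}$. But $a$ belongs to both $S^0(t)$ and $S^0(t+1)$. Security at these two values covers both parity classes, so $p(a,\sigma)\le2\eta_{2k}$. This requires $\eta_{2k}\ge1/6$, whereas $\eta_{2k}=L^{-10}$. ∎

### Proof of Corollary 2

Here $B=n$ and $\Delta=1$, so Theorems 3 and 2 give the upper bounds. Deposit $D$ implies $|\tilde x_i|\le n+D$, and the parity target has $P_*=1/2$.

(i) Suppose $k$ rounds suffice. Theorem 4 with $n=8k+4$ gives $1/\varepsilon<\operatorname{tow}_{2k}\bigl((2n+64n^3)^{31}\bigr)$. Hence $\log^*(1/\varepsilon)\le2k+o(k)$.

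(ii) By Theorem 4, every $k\le(n-4)/8$ fails for some prior and some $\varepsilon$. ∎
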